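# Beating and Matching the Random-Coding Bound for Mismatched Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarlett, Martinez and Guillén i Fàbregas bounded the error probability of the i.i.d. ensemble under mismatched decoding, with a polynomial prefactor. This paper asks whether other codes do better, for channels and metrics with positive entries. We give a single-letter criterion under which their exponent, and also the constant-composition exponent, can be strictly increased. For almost every channel–metric pair with at least six inputs and six outputs, the criterion holds for every input distribution with at least six mass points, at all positive rates up to its LM rate. For symmetric binary-input pairs, we prove that the i.i.d. ensemble is optimal among all codes, up to a factor $1+o(1)$, on explicit rate intervals below the critical rate. These intervals are non-empty for metrics close to maximum likelihood, and for fixed metrics in a very noisy limit.

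## I. Introduction

A mismatched decoder maximizes a prescribed metric that need not be the channel likelihood. Kaplan and Shamai [1] extended Gallager's random-coding exponent [2] to such decoders. Scarlett, Martinez and Guillén i Fàbregas [3] added a polynomial prefactor, generalizing the maximum-likelihood (ML) results of Gallager [4] and of Altuğ and Wagner [5]. Constants were later obtained in [6] and, for ML decoding, by Honda [7].

These results concern the average over an ensemble. Under ML decoding, the order of the prefactor is also optimal among all codes for symmetric channels above the critical rate [8]. For the binary symmetric channel, Barg and McGregor [9] and Burnashev [10] found intervals below the critical rate on which the exponent is optimal.

Less is known under mismatch. Constant-composition codes [11] can improve on i.i.d. codes. Further gains are known in examples, through coding on product alphabets [12] or multiuser constructions [13], [14], even with binary inputs [15]. The optimal exponent has been determined at zero rate for a wide class of pairs [16], and upper bounds at positive rates appear in [17], [18].

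This paper goes beyond the bound of [3] in two ways.

- Theorem 1 gives a criterion for an exponential improvement, and Corollary 1 shows that it holds generically. The codes belong to the product-alphabet family of Csiszár and Narayan [12]; the new parts are the criterion and its consequences. We do not estimate the size of the gain or compare it with superposition coding.
- Theorem 2 is a converse for arbitrary codes on symmetric binary-input pairs. On explicit rate intervals it matches the exponent, the prefactor and the constant of the i.i.d. ensemble. It covers metrics whose exponent is strictly below that of ML decoding, so it cannot follow from an ML converse.

For mildly clipped log-likelihood ratios, the two theorems reverse the classical picture. The bound of [3] is tight on an interval below the critical rate and exponentially loose above it (Corollary 3).

### A. Notation

Bold letters denote sequences, $d(\boldsymbol x,\boldsymbol x')$ is the Hamming distance, and logarithms are natural. We write $f_n\sim g_n$ if $f_n/g_n\to1$. The centered Gaussian density with variance $\Sigma$ is $\varphi_\Sigma$. "Almost every" refers to Lebesgue measure.

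A kernel $\Gamma$ on a finite set is *positive semidefinite* (PSD) if $\sum_{x,x'}g(x)\overline{g(x')}\,\Gamma(x,x')\in[0,\infty)$ for every complex $g$. A real PSD kernel is therefore symmetric. Sums and pointwise products of PSD kernels are PSD.

## II. Statement of Main Results

The alphabets $\mathcal X,\mathcal Y$ are finite. Throughout, the memoryless channel $W(y|x)$ and the metric $q(x,y)$ are strictly positive. A code has $M=\lceil e^{nR}\rceil$ equiprobable codewords. The decoder maximizes $\prod_iq(x_i,y_i)$ and breaks ties uniformly. Let $p_e^*$ be the smallest average error probability over all codes, and put
$$E(R)=\liminf_{n\to\infty}-\tfrac1n\log p_e^* .$$

For an input distribution $Q$, a number $s\ge0$ and a function $a$ on $\mathcal X$, let
$$i_{s,a}(x,y)=\log\frac{q(x,y)^se^{a(x)}}{\sum_{\bar x}Q(\bar x)q(\bar x,y)^se^{a(\bar x)}}.$$
The i.i.d. exponent is
$$E_r(Q,R)=\max_{\rho\in[0,1]}\ \sup_{s\ge0}\ -\log\mathbb E_{Q\times W}\big[e^{-\rho i_{s,0}(X,Y)}\big]-\rho R .$$
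It is positive below $I_{\rm GMI}(Q)=\sup_s\mathbb E[i_{s,0}]$. The critical rate $R_{\rm cr}(Q)$ is the largest rate at which the maximizer $\hat\rho$ equals one. The i.i.d. ensemble average satisfies $\bar p_e\le e^{-nE_r(Q,R)}$ [1]. In our setting, [3, Thm. 1] sharpens this, for $R<I_{\rm GMI}(Q)$, to
$$\bar p_e=\begin{cases}O\big(n^{-1/2}\big)\,e^{-nE_r(Q,R)},&R\le R_{\rm cr}(Q),\\ O\big(n^{-(1+\hat\rho)/2}\big)\,e^{-nE_r(Q,R)},&R>R_{\rm cr}(Q).\end{cases}\tag{1}$$

### A. Exponential Improvement

For $\rho\in(0,1]$, define
$$I_\rho(Q,s,a)=-\frac1\rho\sum_xQ(x)\log\sum_yW(y|x)e^{-\rho i_{s,a}(x,y)},$$
and let $I_0(Q,s,a)=\mathbb E[i_{s,a}]$. Put $I_\rho(Q)=\sup_{s\ge0,a}I_\rho(Q,s,a)$. The LM rate is $I_{\rm LM}(Q)=I_0(Q)$, and the constant-composition exponent is
$$E_r^{\rm cc}(Q,R)=\max_{\rho\in[0,1]}\rho\big(I_\rho(Q)-R\big)\ \ge\ E_r(Q,R).\tag{2}$$
It is known that $E(R)\ge E_r^{\rm cc}(Q,R)$; see [11], and [6] for this dual form. Apply this to the product pair $(W^k,q^k)$, padding with fewer than $k$ fixed symbols. For every distribution $Q_k$ on $\mathcal X^k$ we get
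$$E(R)\ge\tfrac1kE_r^{\rm cc}(Q_k,kR).\tag{3}$$

Fix $0<R\le I_{\rm LM}(Q)$. Let $\rho$ attain (2), taking $\rho=0$ when $R=I_{\rm LM}(Q)$. Let $(s,a)$ attain $I_\rho(Q)$, which is possible by Lemma 1 below. Define
$$P(x,y)=Q(x)\frac{W(y|x)e^{-\rho i_{s,a}(x,y)}}{\sum_{y'}W(y'|x)e^{-\rho i_{s,a}(x,y')}},\qquad V(x|y)=Q(x)e^{i_{s,a}(x,y)},$$
and let $(X,Y,\bar X,\bar X')$ have the law $P(x,y)V(\bar x|y)V(\bar x'|y)$. On the support of $Q$, put
$$\Gamma=\begin{cases}P_{X\bar X},&\rho=1,\\ P_{X\bar X}-P_{\bar X'\bar X},&\rho<1.\end{cases}$$

**Theorem 1.** *Let $0<R\le I_{\rm LM}(Q)$. If $\Gamma$ is not PSD, and in particular if $P_{X\bar X}$ is not symmetric, then for some $k$ and $Q_k$,*
$$E(R)\ge\tfrac1kE_r^{\rm cc}(Q_k,kR)>E_r^{\rm cc}(Q,R)\ge E_r(Q,R).$$
*If this condition holds at $R=I_{\rm LM}(Q)$, the mismatch capacity exceeds $I_{\rm LM}(Q)$.*

*Proof:* See Section III. ∎

**Corollary 1.** *Let $|\mathcal X|,|\mathcal Y|\ge6$. The following hold for almost every $(W,q)$.*

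1. *$E(R)>E_r^{\rm cc}(Q,R)$ for every $Q$ with at least six mass points and every $0<R\le I_{\rm LM}(Q)$.*
2. *If $C_{\rm LM}=\max_QI_{\rm LM}(Q)$ exceeds $\log5$, then $E(R)>\max_QE_r^{\rm cc}(Q,R)$ for all $R\in[\log5,C_{\rm LM}]$, and the mismatch capacity exceeds $C_{\rm LM}$.*
3. *For every $k$ and every $Q_k$ with more than $(|\mathcal X|-1)^k$ mass points, (3) is strict at each $R>0$ where its right side is positive and attained at $\rho=1$.*

### B. Exact Asymptotics of the Best Code

A pair $(W,q)$ is *symmetric* if $\mathcal X=\{\pm1\}$ and $\mathcal Y$ has an involution $y\mapsto-y$ such that $W(y|x)=W(xy|1)$ and $q(x,y)=q(1,xy)$. For such pairs, $Q$ is always uniform. Let
$$\lambda(y)=\log\frac{q(1,y)}{q(-1,y)},$$
and assume $\sum_yW(y|1)\lambda(y)>0$, which is equivalent to $I_{\rm GMI}(Q)>0$. Since $\lambda$ is odd,
$$z=\min_{s\ge0}\sum_yW(y|1)e^{-s\lambda(y)}\in(0,1)$$
is attained at a unique $s_1>0$. Put
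$$\mu=s_1\lambda,\qquad \tilde W(y)=\frac{W(y|1)e^{-\mu(y)}}z,\qquad R_0=\log\frac2{1+z}.$$
Under $\tilde W$, the variable $\mu$ has mean zero; call its variance $v$. The choice $\rho=1$ gives $E_r(Q,R)\ge R_0-R$.

Let $h$ be the largest positive number such that all $\mu(y)$ lie in $h\mathbb Z$, and put $\gamma=\frac h2\coth\frac h2$. If there is no such number, put $\gamma=1$.

A *balanced decomposition* is a representation $\tilde W=\sum_{u\in\mathcal U}p(u)\tilde W_u$ by strictly positive distributions $p$ and $\tilde W_u$. Here $\mathcal U$ is a finite set with an involution, and we require
$$p(-u)=p(u),\qquad m(-u)=-m(u),\qquad\text{where } m(u)=\mathbb E_{\tilde W_u}[\mu].\tag{4}$$
A one-point set $\mathcal U$ always qualifies. Given a balanced decomposition, define
$$A(u)=\mathbb E_{\tilde W_u}[e^\mu],\qquad \beta_u=\tfrac14\log\big(A(u)A(-u)\big),\qquad \kappa=\min_u\log\frac{\sqrt{A(u)}}{\mathbb E_{\tilde W_u}[e^{\mu/2}]},$$
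$$Z_u(x,x')=\begin{cases}z\,p(u)A(xu),&x=x',\\ z\,p(u),&x\ne x'.\end{cases}$$
Jensen's inequality and (4) give $\beta_u>0$ and $\kappa>0$. Let $(X,X',U)$ have the law
$$P^*(x,x',u)=\tfrac14e^{R_0}Z_u(x,x').\tag{5}$$
This law is symmetric in $(x,x')$, and $X$ is uniform. Put
$$\sigma=\mathbb E\big[\beta_U\mathrm{Var}(X|U)\big],\qquad\tau=\mathbb E\big[\beta_U\mathrm{Cov}(X,X'|U)\big].$$
Then $0<\tau<\sigma$, because $X\neq X'$ with positive probability and
$$\mathrm{Cov}(X,X'|U=u)=\frac{4\big(A(u)A(-u)-1\big)}{\big(A(u)+A(-u)+2\big)^2}.\tag{6}$$
Finally, define
$$R_1=I(X;X',U)+\tau\log\frac\sigma\tau,\qquad R_2=\frac{I(X;U)\log(1/z)+\kappa R_0}{\log(1/z)+\kappa}.$$

**Theorem 2.** *Let $(W,q)$ be symmetric with $I_{\rm GMI}(Q)>0$. If $R_1<R<R_2$ for some balanced decomposition, then $E(R)=E_r(Q,R)=R_0-R$, and*
$$p_e^*\sim\bar p_e\sim\gamma\sqrt{\frac{1+z}{2\pi zvn}}\;e^{-nE_r(Q,R)}.$$

*Proof:* See Section IV. ∎

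**Corollary 2.** *The hypothesis of Theorem 2 holds in the following cases.*

1. *Let $(W,W)$ be symmetric, with positive capacity and critical rate $R_{\rm cr}^{\rm ML}$. There is $R_*<R_{\rm cr}^{\rm ML}$ such that, for each compact $\mathcal R\subset(R_*,R_{\rm cr}^{\rm ML})$, the hypothesis holds on $\mathcal R$ for all symmetric $q$ sufficiently close to $W$.*
2. *Let $W(y|x)=W_0(y)(1+\theta xg(y))$, where $W_0$ is a positive even distribution and $g$ is odd. Fix any symmetric metric with $\sum_yW_0(y)g(y)\lambda(y)>0$. As $\theta\downarrow0$, the one-point decomposition gives $R_1/R_0\to0$ and $R_2/R_0\to1/5$.*

For a symmetric channel, let $\ell(y)=\log\frac{W(y|1)}{W(y|-1)}$. Then
$$z=\sum_y\sqrt{W(y|1)W(y|{-1})}\,\cosh\big(\ell(y)/2-\mu(y)\big).$$
Hence the exponent in Theorem 2 is strictly below the ML random-coding exponent unless $\lambda$ is proportional to $\ell$.

**Corollary 3.** *Let $(W,q)$ be symmetric, with $\lambda$ equal to $\ell$ clipped to $[-\Lambda,\Lambda]$. Suppose that $\Lambda$ lies strictly between the smallest and largest non-zero values of $|\ell|$. Then $E(R)>E_r(Q,R)$ for every $R\in(R_{\rm cr}(Q),I_{\rm GMI}(Q)]$. If $\Lambda$ is also sufficiently close to $\max|\ell|$, then $p_e^*\sim\bar p_e$ on a non-empty open interval below $R_{\rm cr}(Q)$.*

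The corollaries are proved in the Appendix.

## III. Proof of Theorem 1

We discard the inputs outside the support of $Q$.

### A. Preliminary Results

**Lemma 1.** *If $I_\rho(Q)>0$, then it is attained by some $(s,a)$. Every maximizer satisfies $s>0$, $P_{\bar X}=Q$, and*
$$\mathbb E[\log q(X,Y)]=\mathbb E[\log q(\bar X,Y)].\tag{7}$$

*Proof:* The objective depends on $(s,a)$ only through the array
$$s\log\frac{q(\bar x,y)}{q(x,y)}+a(\bar x)-a(x),$$
which ranges over a closed cone. The array is antisymmetric in $(x,\bar x)$, so its largest entry $D$ is its supremum norm. We have $i_{s,a}\le-\log Q_{\min}$ everywhere, and $i_{s,a}\le-\log Q_{\min}-D$ at some $(x,y)$. By Jensen's inequality,
$$I_\rho(Q,s,a)\le I_0(Q,s,a)\le-\log Q_{\min}-Q_{\min}W_{\min}D .$$
Thus the supremum is attained. At $s=0$ the objective equals $\mathbb E_Q[a]-\log\mathbb E_Q[e^a]\le0$, so $s>0$. Setting the derivatives in $a$ and $s$ to zero gives $P_{\bar X}=Q$ and (7). ∎

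The lemma applies to our $\rho$, since $I_\rho(Q)\ge R>0$. Let $(\boldsymbol X,\boldsymbol Y,\bar{\boldsymbol X},\bar{\boldsymbol X}')$ consist of $k$ independent copies of $(X,Y,\bar X,\bar X')$.

**Lemma 2.** *If $\Gamma$ is not PSD, there are $k\ge2$ and a real function $f$ on $\mathcal X^k$ such that $\mathbb E[f(\boldsymbol X)|X_j]=0$ for all $j$, and*
$$\mathbb E[f(\boldsymbol X)f(\bar{\boldsymbol X})]<\frac{1-\rho}2\,\mathbb E[f(\bar{\boldsymbol X}')f(\bar{\boldsymbol X})].\tag{8}$$

*Proof:* For a complex function $g$, put
$$\alpha_1=\mathbb E\big[g(X)\overline{g(\bar X)}\big],\qquad\alpha_2=\mathbb E\big[g(\bar X')\overline{g(\bar X)}\big]\ge0 .$$
Choose $g$ witnessing that $\Gamma$ is not PSD. All three variables have law $Q$, so centering $g$ subtracts $|\mathbb E_Qg|^2$ from both $\alpha_1$ and $\alpha_2$. The centered function is therefore still a witness, and we assume $\mathbb E_Qg=0$.

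Either $\alpha_1\notin[0,\infty)$, or else $\rho<1$ and $0\le\alpha_1<\alpha_2$. We claim that in both cases, for some $k\ge2$,
$$\mathrm{Re}\,\alpha_1^k<\tfrac{1-\rho}2\,\alpha_2^k .\tag{9}$$
In the second case, any large $k$ works. In the first case, let $\vartheta=\arg\alpha_1$. The partial sums of $\cos k\vartheta$ are bounded, while the terms do not tend to zero. Hence infinitely many terms are negative, which gives (9).

Let $f_1$ and $f_2$ be the real and imaginary parts of $\prod_jg(x_j)$. Both have zero conditional means given one coordinate, because $k\ge2$. Summing each side of (8) over $f\in\{f_1,f_2\}$ gives the corresponding side of (9). So one of the two functions satisfies (8). ∎

### B. Perturbation of the Input Distribution

For small $\eta>0$, the function $Q_k=Q^k(1+\eta f)$ is a distribution whose single-letter marginals equal $Q$. Keep $s$, and use $a_k(\boldsymbol x)=\sum_ja(x_j)$. The $k$-letter information density is then
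$$\sum_ji_{s,a}(x_j,y_j)-\log\big(1+\eta b(\boldsymbol y)\big),\qquad b(\boldsymbol y)=\mathbb E[f(\bar{\boldsymbol X})|\boldsymbol Y=\boldsymbol y].$$
Since the marginals are unchanged,
$$I_\rho(Q_k,s,a_k)-kI_\rho(Q)=-\mathbb E\Big[\big(1+\eta f(\boldsymbol X)\big)\,\tfrac1\rho\log\mathbb E\big[(1+\eta b(\boldsymbol Y))^\rho\,\big|\,\boldsymbol X\big]\Big].\tag{10}$$
For $\rho=0$, the last factor is read as $\mathbb E[\log(1+\eta b)|\boldsymbol X]$. With $\bar b=\mathbb E[b|\boldsymbol X]$, that factor equals
$$\eta\bar b-\frac{\eta^2}2\Big((1-\rho)\mathbb E[b^2|\boldsymbol X]+\rho\bar b^2\Big)+O(\eta^3).$$
Lemma 1 gives $\mathbb E[\bar b]=\mathbb E[f(\bar{\boldsymbol X})]=0$. Hence (10) equals
$$\eta^2\Big(\frac{1-\rho}2\mathbb E[f(\bar{\boldsymbol X}')f(\bar{\boldsymbol X})]+\frac\rho2\mathbb E[\bar b^2]-\mathbb E[f(\boldsymbol X)f(\bar{\boldsymbol X})]\Big)+O(\eta^3).$$
By (8), this is positive for small $\eta$. Thus $I_\rho(Q_k)>kI_\rho(Q)$.

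If $R<I_{\rm LM}(Q)$, then $\rho>0$, and the theorem follows from (2) and (3). If $R=I_{\rm LM}(Q)$, we have shown $I_{\rm LM}(Q_k)>kR$. The right side of (3) is then positive at $R$ and at slightly larger rates, whereas $E_r^{\rm cc}(Q,R)=0$. ∎

## IV. Proof of Theorem 2

We restrict the competitors of the transmitted word to a list determined by side information. The list is small enough for the union bound to be tight, and large enough for a moment inequality to bound the sum of pairwise error probabilities from below.

Several ingredients come from earlier work. Input-dependent side information is used in Somekh-Baruch's genie-receiver bounds [18]. The reverse union bound is used in [9]. Random translation is the device behind the Elias–Bassalygo bound [19], and positivity of moments of inner products underlies Welch's bound [20]. Condition (4) is what makes these tools work together under mismatch.

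### A. Preliminary Results

Let $\psi(t)=e^t\mathbb 1\{t<0\}+\frac12\mathbb 1\{t=0\}$. Put $\gamma'=\frac h2\tanh\frac h2$ if all $\mu(y)$ are odd multiples of $h$, and $\gamma'=0$ otherwise. Let $\gamma_w=\gamma+(-1)^w\gamma'$. Note that $0\le\gamma'<\gamma$.

We use the local limit theorems for an i.i.d. sum $S$ of $w$ terms, with total mean $\Delta$ and total variance $\Sigma\in(0,\infty)$.

- If the terms have maximal span $h'$, then $\mathbb P[S=t]=h'\varphi_\Sigma(t-\Delta)+o(w^{-1/2})$, uniformly over the lattice carrying $S$ [21].
- If they are non-lattice, then for each fixed $c>0$, $\mathbb P[t\le S<t+c]=c\,\varphi_\Sigma(t-\Delta)+o(w^{-1/2})$, uniformly in $t$ [22].

**Lemma 3.** *Let $S$ be a sum of $w$ independent terms, each distributed as $\mu$ under one of the laws $\tilde W_u$. If $S$ has mean $\Delta$ and variance $\Sigma$, then, uniformly in the choice of laws,*
$$\mathbb E[\psi(S)]=\gamma_w\varphi_\Sigma(\Delta)+o(w^{-1/2}).$$

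*Proof:* Some law is used at least $w/|\mathcal U|$ times. Let $S_1$ be the sum of those terms, with mean $\Delta_1$ and variance $\Sigma_1$. Since $\mu$ is odd and all laws have full support, there are three cases:

- the terms are non-lattice, and $\int\psi=1$;
- their span is $h$, so that $S\in h\mathbb Z$, and $h\sum_{t\in h\mathbb Z}\psi(t)=\gamma$;
- they are odd multiples of $h$ with span $2h$, so that $S\in wh+2h\mathbb Z$, and $2h\sum_{t\in wh+2h\mathbb Z}\psi(t)=\gamma_w$.

The function $\psi$ decays exponentially, and $\|\varphi'_{\Sigma_1}\|_\infty=O(1/w)$. In the non-lattice case, we also bracket $\psi$ by step functions. The local limit theorems then give
$$\mathbb E[\psi(S_1+t)]=\gamma_w\varphi_{\Sigma_1}(\Delta_1+t)+o(w^{-1/2}),$$
uniformly over the possible values $t$ of $S-S_1$.

Average over $t$, and replace the terms of $S-S_1$ one at a time by Gaussians with the same mean and variance. Each replacement costs $O(\|\varphi'''_{\Sigma_1}\|_\infty)=O(w^{-2})$. The fully Gaussian average of $\varphi_{\Sigma_1}(\Delta_1+t)$ is $\varphi_\Sigma(\Delta)$. ∎

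Let $\xi_w$ be the error probability between two words at distance $w$, with a tie counted as one half. A change of measure gives $\xi_w=z^w\mathbb E[\psi(S)]$, where the terms of $S$ are drawn from $\tilde W$. Lemma 3 for the one-point decomposition yields
$$\xi_w\sim\frac{\gamma_wz^w}{\sqrt{2\pi vw}},\qquad\text{and hence}\qquad\xi_w\ge\frac{c\,z^w}{\sqrt{w+1}}\ \text{ for all }w\ge0,\tag{11}$$
with some $c>0$.

Put $\omega=z/(1+z)$. The average $\bar\xi=2^{-n}\sum_w\binom nw\xi_w$ equals $e^{-nR_0}\mathbb E[z^{-w}\xi_w]$ for $w$ binomial $(n,\omega)$. Now $w/n$ concentrates exponentially fast at $\omega$, and $\mathbb E[(-1)^w]\to0$. Together with the union bound, this gives
$$p_e^*\le\bar p_e\le M\bar\xi,\qquad\bar\xi\sim\frac{\gamma\,e^{-nR_0}}{\sqrt{2\pi v\omega n}}.\tag{12}$$

We next define the side information. When $\boldsymbol x$ is sent, generate $(Y_i,U_i)$ independently over $i$ according to
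$$\mathbb P[x_iY_i=y,\ U_i=u]=z\,p(u)\,\tilde W_{x_iu}(y)\,e^{\mu(y)}.\tag{13}$$
Since $p$ is even, summing over $u$ gives $W(y|1)$. The channel is therefore unchanged.

The logarithm of the metric of $\boldsymbol x$ exceeds that of $\boldsymbol x'$ by $S_{\boldsymbol x'}/s_1$, where
$$S_{\boldsymbol x'}=\sum_{i:\,x_i\ne x_i'}\mu(x_iY_i).$$
Define
$$K_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')=\mathbb P[\boldsymbol U=\boldsymbol u,S_{\boldsymbol x'}<0]+\tfrac12\mathbb P[\boldsymbol U=\boldsymbol u,S_{\boldsymbol x'}=0],$$
and let $Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')=\prod_iZ_{u_i}(x_i,x_i')$. By (13),
$$K_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')=Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')\,\mathbb E[\psi(S)],\tag{14}$$
where $S$ has one independent term, drawn from $\tilde W_{x_iu_i}$, for each $i$ with $x_i\ne x_i'$.

Let $v(u)$ be the variance of $\mu$ under $\tilde W_u$, and put
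$$\Delta=\frac12\sum_i(x_i-x_i')m(u_i),\qquad\bar\Sigma=1+\sum_{i:\,x_i\ne x_i'}\frac{v(u_i)+v(-u_i)}2,$$
$$H_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')=\gamma_{d(\boldsymbol x,\boldsymbol x')}\,\varphi_{\bar\Sigma}(\Delta).$$

Fix $B>0$. Let $\mathcal F_{\boldsymbol u}$ be the set of $\boldsymbol x$ such that, for every $(x,u)$, the number of indices with $(x_i,u_i)=(x,u)$ is within $B\sqrt n$ of $nP^*(x,u)$. Constants may depend on $B$ unless stated otherwise.

**Lemma 4.** *Fix $\delta>0$.*

1. *The kernel $H_{\boldsymbol u}$ is PSD on $\mathcal X^n$, and $0\le H_{\boldsymbol u}\le2\gamma$.*
2. *Uniformly over $\boldsymbol u$ and over $\boldsymbol x,\boldsymbol x'\in\mathcal F_{\boldsymbol u}$ at distance at least $\delta n$, we have $K_{\boldsymbol u}=(1+o(1))Z_{\boldsymbol u}H_{\boldsymbol u}$ and $H_{\boldsymbol u}\ge c/\sqrt n$ for some $c>0$.*
3. *When $\boldsymbol x$ is sent,*
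$$\mathbb P[\boldsymbol U=\boldsymbol u,\,S_{\boldsymbol x'}\le0,\,S_{\boldsymbol x''}\le0]\le e^{-\kappa d(\boldsymbol x',\boldsymbol x'')}\sqrt{Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x'')}.$$

*Proof:* 1) The factor $\gamma_{d(\boldsymbol x,\boldsymbol x')}=\gamma+\gamma'\prod_ix_ix_i'$ is PSD. Also,
$$\varphi_{\bar\Sigma}(\Delta)=\frac1{2\pi}\int e^{\mathrm i\theta\Delta-\theta^2\bar\Sigma/2}\,d\theta .$$
The integrand is $e^{-\theta^2/2}$ times a product of Hermitian $2\times2$ kernels. Each has unit diagonal and off-diagonal entries of modulus at most one, so each is PSD. The upper bound follows from $\bar\Sigma\ge1$.

2) Since $m$ is odd, the mean of $S$ in (14) is $\sum_{i:x_i\ne x_i'}x_im(u_i)=\Delta$. Its variance is
$$\bar\Sigma-1+\frac14\sum_i(x_i-x_i')\big(v(u_i)-v(-u_i)\big).$$
For $\boldsymbol x,\boldsymbol x'\in\mathcal F_{\boldsymbol u}$, both $\Delta$ and the last sum are $O(\sqrt n)$. Also, $\bar\Sigma$ has order $n$. Lemma 3 gives the claim.

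3) Bound the indicator of the two inequalities by $e^{-(S_{\boldsymbol x'}+S_{\boldsymbol x''})/2}$. Suppose that $j$ of the symbols $x_i',x_i''$ differ from $x_i$. By (13), coordinate $i$ contributes the factor
$$z\,p(u_i)\,\mathbb E_{\tilde W_{x_iu_i}}\big[e^{(1-j/2)\mu}\big].$$
For $j\in\{0,2\}$ this equals $\sqrt{Z_{u_i}(x_i,x_i')Z_{u_i}(x_i,x_i'')}$. For $j=1$ it is at most $e^{-\kappa}$ times that quantity. Finally, $j=1$ exactly when $x_i'\ne x_i''$. ∎

The next lemma replaces $Z_{\boldsymbol u}H_{\boldsymbol u}$ by a smaller PSD kernel with almost the same average and a negligible diagonal.

**Lemma 5.** *If $R>R_1$, there are real PSD kernels $F_{\boldsymbol u}$, with $F_{\boldsymbol u}\le Z_{\boldsymbol u}H_{\boldsymbol u}$ pointwise, such that*
$$2^{-n}\sum_{\boldsymbol u}\sum_{\boldsymbol x\in\mathcal F_{\boldsymbol u}}F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x)=o\big(e^{nR}\bar\xi\big),\tag{15}$$
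$$4^{-n}\sum_{\boldsymbol u}\sum_{\boldsymbol x,\boldsymbol x'\in\mathcal F_{\boldsymbol u}}F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')\ge\Big(1-\frac C{B^2}-o(1)\Big)\bar\xi,\tag{16}$$
*where $C$ does not depend on $B$.*

*Proof:* Let $b_u=\mathbb E[X|U=u]$ under (5), and put
$$t_u(x,x')=\beta_u(x-b_u)(x'-b_u).$$
The function $\log Z_u(x,x')$ is symmetric, and its coefficient of $xx'$ is $\beta_u$. Hence
$$Z_u(x,x')=\phi_u(x)\phi_u(x')e^{t_u(x,x')}$$
for a positive function $\phi_u$. Let $t_{\boldsymbol u}=\sum_it_{u_i}$ and $\phi_{\boldsymbol u}=\prod_i\phi_{u_i}$. The kernel $t_{\boldsymbol u}$ is PSD.

Since $R>R_1$, we can choose $\tau'\in(\tau,\sigma)$ such that
$$R'=I(X;X',U)+\tau'-\tau+\tau'\log(\sigma/\tau')<R .$$
Take an odd integer $D=n\tau'+O(1)$, let $e_D(t)=\sum_{j\le D}t^j/j!$, and define
$$F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')=H_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')\,\phi_{\boldsymbol u}(\boldsymbol x)\phi_{\boldsymbol u}(\boldsymbol x')\,e_D\big(t_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')\big).$$
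This kernel is PSD. Since $D$ is odd, $e_D(t)\le e^t$ for all real $t$, so $F_{\boldsymbol u}\le Z_{\boldsymbol u}H_{\boldsymbol u}$.

*Proof of (15).* There are at most $e^{nH(X,U)+O(\sqrt n)}$ pairs $(\boldsymbol x,\boldsymbol u)$ with $\boldsymbol x\in\mathcal F_{\boldsymbol u}$. For each of them,
$$t_{\boldsymbol u}(\boldsymbol x,\boldsymbol x)=n\sigma+O(\sqrt n),\qquad\log\phi_{\boldsymbol u}(\boldsymbol x)=n\mathbb E[\log\phi_U(X)]+O(\sqrt n).$$
Taking the expected logarithm in (5) gives
$$2\mathbb E[\log\phi_U(X)]=\log4-R_0-\tau-H(X,X',U).$$
Moreover, $e_D(t)\le(et/D)^D$ for $t\ge D$, and $\log2-H(X'|X,U)=I(X;X',U)$. So the left side of (15) is at most $e^{n(R'-R_0)+O(\sqrt n)}$. By (12), this is $o(e^{nR}\bar\xi)$.

*Proof of (16).* We first bound the loss from truncation. The numbers
$$c_j=4^{-n}\sum_{\boldsymbol u,\boldsymbol x,\boldsymbol x'}\phi_{\boldsymbol u}(\boldsymbol x)\phi_{\boldsymbol u}(\boldsymbol x')\frac{t_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')^j}{j!}$$
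are non-negative, since each power of $t_{\boldsymbol u}$ is PSD. Using $e^t-e_D(t)\ge0$ and $H_{\boldsymbol u}\le2\gamma$, we get for any $\eta>0$
$$\begin{aligned}4^{-n}\sum_{\boldsymbol u,\boldsymbol x,\boldsymbol x'}\big(Z_{\boldsymbol u}H_{\boldsymbol u}-F_{\boldsymbol u}\big)&\le2\gamma\sum_{j>D}c_j\le2\gamma(1+\eta)^{-D}\sum_{j\ge0}(1+\eta)^jc_j\\&=2\gamma(1+\eta)^{-D}e^{-nR_0}\big(\mathbb E[e^{\eta t_U(X,X')}]\big)^n.\end{aligned}$$
Here $\log\mathbb E[e^{\eta t_U}]=\eta\tau+O(\eta^2)$ and $\tau'>\tau$. For small fixed $\eta$, the bound is therefore $o(\bar\xi)$. The summands on the left are non-negative, so it suffices to prove (16) with $Z_{\boldsymbol u}H_{\boldsymbol u}$ in place of $F_{\boldsymbol u}$.

Under the $n$-fold product of (5), let $\mathcal G$ be the event that $\boldsymbol X,\boldsymbol X'\in\mathcal F_{\boldsymbol U}$ and $d(\boldsymbol X,\boldsymbol X')\ge\omega n/2$. By part 2 of Lemma 4, the sum in question is at least
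$$(1-o(1))\,e^{-nR_0}\,\mathbb E\big[\mathbb 1_{\mathcal G}\,K_{\boldsymbol U}/Z_{\boldsymbol U}\big].$$
Without the indicator, we have exactly $e^{-nR_0}\mathbb E[K_{\boldsymbol U}/Z_{\boldsymbol U}]=\bar\xi$.

The distance condition fails with exponentially small probability, and $K_{\boldsymbol U}/Z_{\boldsymbol U}\le1$ always. When the distance condition holds, (14) and Lemma 3 give $K_{\boldsymbol U}/Z_{\boldsymbol U}\le C'/\sqrt n$, with $C'$ independent of $B$. By Chebyshev's inequality, the two membership conditions fail with total probability at most $2/B^2$. Comparing with (12) proves (16). ∎

### B. Proof of the Converse

Write $I=I(X;U)$. The hypothesis gives
$$0<R-I<\frac{\kappa(R_0-R)}{\log(1/z)}.$$
Choose $\delta$ and $r$ such that
$$R-I<r<\kappa\delta,\qquad\delta\log(1/z)<R_0-R.\tag{17}$$

*Step 1: Minimum distance.* Take an optimal code, and a maximal family of disjoint pairs of messages whose codewords are at distance less than $\delta n$. By (11), each message in these pairs has error probability at least $cz^{\delta n}/\sqrt{n+1}$. By (12) and (17), there are only $o(M)$ such messages. Delete them. This does not increase the error probability of any remaining message.

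The resulting code $\mathcal C$ has $M'\sim M$ words and minimum distance at least $\delta n$. Let $\mathcal E$ be the sum of its conditional error probabilities. Then $Mp_e^*\ge\mathcal E$.

*Step 2: Lists.* Multiply all codewords coordinatewise by one uniformly random sequence of signs. By symmetry, this changes neither $\mathcal E$ nor the distances. Since $|\mathcal F_{\boldsymbol u}|\le e^{nH(X|U)+O(\sqrt n)}$,
$$\mathbb E|\mathcal C\cap\mathcal F_{\boldsymbol u}|=M'2^{-n}|\mathcal F_{\boldsymbol u}|\le e^{n(R-I)+O(\sqrt n)}.$$
Let $L=\lceil e^{nr}\rceil$. For each $\boldsymbol u$, partition $\mathcal C\cap\mathcal F_{\boldsymbol u}$ into
$$J_{\boldsymbol u}=1+\big\lfloor|\mathcal C\cap\mathcal F_{\boldsymbol u}|/L\big\rfloor$$
lists of size at most $L$, allowing empty lists. By (17), $\mathbb E[J_{\boldsymbol u}]=1+o(1)$ uniformly in $\boldsymbol u$.

*Step 3: Reverse union bound.* Suppose that $\boldsymbol x$ is sent, $\boldsymbol U=\boldsymbol u$, and $\boldsymbol x$ lies in the list $\mathcal L$. For each other word of $\mathcal L$, let
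$$\chi_{\boldsymbol x'}=\mathbb 1\{S_{\boldsymbol x'}<0\}+\tfrac12\mathbb 1\{S_{\boldsymbol x'}=0\}.$$
Given $\boldsymbol Y$, the decoder errs with probability at least
$$\max_{\boldsymbol x'}\chi_{\boldsymbol x'}\ge\sum_{\boldsymbol x'}\chi_{\boldsymbol x'}-\sum_{\boldsymbol x'\ne\boldsymbol x''}\mathbb 1\{S_{\boldsymbol x'}\le0,\ S_{\boldsymbol x''}\le0\}.$$
Take expectations on the event $\boldsymbol U=\boldsymbol u$. The first sum gives $\sum_{\boldsymbol x'}K_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')$. By part 3 of Lemma 4 and the Cauchy–Schwarz inequality, the second gives at most
$$Le^{-\kappa\delta n}\sum_{\boldsymbol x'}Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x').$$
The factor $Le^{-\kappa\delta n}$ is exponentially small by (17). Part 2 of Lemma 4 now yields, uniformly over the sign sequences,
$$\mathcal E\ge(1-o(1))\sum_{\boldsymbol u}\sum_{\mathcal L}\sum_{\boldsymbol x\ne\boldsymbol x'\in\mathcal L}Z_{\boldsymbol u}(\boldsymbol x,\boldsymbol x')H_{\boldsymbol u}(\boldsymbol x,\boldsymbol x').\tag{18}$$

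*Step 4: Positivity.* Let $\langle\cdot,\cdot\rangle_{\boldsymbol u}$ be the PSD bilinear form with kernel $F_{\boldsymbol u}$. Put $\nu_{\boldsymbol u}=M'2^{-n}\mathbb 1_{\mathcal F_{\boldsymbol u}}$, which is the expectation of $\mathbb 1_{\mathcal C\cap\mathcal F_{\boldsymbol u}}$. The innermost sum in (18) is at least
$$\langle\mathbb 1_{\mathcal L},\mathbb 1_{\mathcal L}\rangle_{\boldsymbol u}-\sum_{\boldsymbol x\in\mathcal L}F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x)\ \ge\ 2\langle\mathbb 1_{\mathcal L},\nu_{\boldsymbol u}\rangle_{\boldsymbol u}-\langle\nu_{\boldsymbol u},\nu_{\boldsymbol u}\rangle_{\boldsymbol u}-\sum_{\boldsymbol x\in\mathcal L}F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x).$$
Sum over the lists and average over the signs. The expectation of the triple sum in (18) is then at least
$$\sum_{\boldsymbol u}\big(2-\mathbb E[J_{\boldsymbol u}]\big)\langle\nu_{\boldsymbol u},\nu_{\boldsymbol u}\rangle_{\boldsymbol u}-M'2^{-n}\sum_{\boldsymbol u}\sum_{\boldsymbol x\in\mathcal F_{\boldsymbol u}}F_{\boldsymbol u}(\boldsymbol x,\boldsymbol x).$$
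By Lemma 5, this is at least $(1-C/B^2-o(1))M^2\bar\xi$.

Letting $n\to\infty$ and then $B\to\infty$ gives $p_e^*\ge(1-o(1))M\bar\xi$. With (12), we obtain $p_e^*\sim\bar p_e\sim M\bar\xi$. Finally, $\bar p_e\le e^{-nE_r(Q,R)}$ and $E_r(Q,R)\ge R_0-R$ force $E_r(Q,R)=R_0-R$. ∎

## Appendix

### A. Proof of Corollary 1

*Part 1.* Fix a support $\mathcal S$ with at least six points. Let $N=\min\{|\mathcal S|,|\mathcal Y|\}$, and label $N$ points of $\mathcal S$ by $1,\dots,N$. Up to positive row and column factors, $P_{X\bar X}$ equals
$$T(x,\bar x)=\sum_yW(y|x)\,q(x,y)^{-s\rho}\,q(\bar x,y)^s\,G(y)^{\rho-1},$$
where $G(y)=\sum_xQ(x)e^{a(x)}q(x,y)^s$. If $P_{X\bar X}$ is symmetric, then
$$\Psi_{ij}=\log\frac{T(1,i)\,T(i,j)\,T(j,1)}{T(i,1)\,T(j,i)\,T(1,j)}=0\qquad(2\le j<i\le N).\tag{19}$$

The scale of $G$ is irrelevant in (19), so $G$ is described by $N-1$ further parameters. We use the normalized weights $Qe^a$ if $|\mathcal S|\le|\mathcal Y|$, and the normalized values of $G$ otherwise. Together with $\rho\in\mathbb R$ and $s>0$, this makes $N+1$ parameters, which we treat as free.

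For almost every $q$, the vectors $q(j,\cdot)^s$, $j<N$, are linearly independent for all $s>0$. Indeed, the rank-deficient $(N-1)\times|\mathcal Y|$ matrices form finitely many manifolds of codimension at least two. Taking entrywise powers $1/s$ of the positive ones adds only one parameter, and so produces a null set.

Fix such a $q$, and regard the rows of $W$ as arbitrary positive vectors. The function $\Psi_{ij}$ involves only rows $1,j,i$. It depends on row $i$ through $\log T(i,j)-\log T(i,1)$. Moreover, $T(i,1),\dots,T(i,i-1)$ are linearly independent linear forms in that row. The derivative of $\Psi$ with respect to $W$ is therefore block triangular and onto.

It follows that (19) defines a submanifold of codimension $\binom{N-1}2$ in the product of the space of $W$ and the parameter space. For $N\ge6$ we have $\binom{N-1}2>N+1$, so its projection onto $W$ is a null set. The projection is invariant under scaling of rows, so it is also null among stochastic matrices.

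By Fubini's theorem and a finite union over $\mathcal S$, for almost every $(W,q)$ the system (19) has no solution. Theorem 1 then gives part 1.

*Part 2.* The maxima over $Q$ are attained. For a positive metric, the LM rate $I_{\rm LM}(Q,W')$ is jointly continuous in the input and the channel [12, Lemma 1]. Thus the primal form [11], [6]
$$E_r^{\rm cc}(Q,R)=\min_{W'}D(W'\|W|Q)+\big[I_{\rm LM}(Q,W')-R\big]^+$$
is continuous in $Q$.

For $\log5\le R<C_{\rm LM}$, a maximizer $Q$ has a positive exponent. Hence $\log5\le R<I_{\rm LM}(Q)\le H(Q)$, and $Q$ has at least six mass points. For $R=C_{\rm LM}$, the same is true of a maximizer of $I_{\rm LM}$. Theorem 1 applies as in part 1.

*Part 3.* At $\rho=1$, the kernel $T$ depends only on $s$, and its $k$-letter version is the product kernel. Define an alternating bilinear form on $\mathbb R^{\mathcal X}$ by
$$\Omega(e_x,e_{\bar x})=\log\frac{T(x,\bar x)}{T(\bar x,x)},$$
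where the $e_x$ are the unit vectors. Then $\Omega(e_i-e_1,e_j-e_1)=\Psi_{ij}$. Since (19) has no solution, $\Omega$ has rank at least two on the zero-sum vectors, for every $s>0$.

Represent a word by $(e_{x_1},\dots,e_{x_k})$, and let $\mathcal V$ be the span of the differences of words in the support of $Q_k$. Suppose that the $k$-letter $P_{X\bar X}$ is symmetric. Applying the cycle identity (19) to triples of words shows that $\Omega^{\oplus k}$ vanishes on $\mathcal V\times\mathcal V$. This form has rank at least $2k$ on a space of dimension $(|\mathcal X|-1)k$ containing $\mathcal V$. Hence $\dim\mathcal V\le(|\mathcal X|-2)k$.

Let $d_1+\dots+d_j$ be the dimension of the projection of $\mathcal V$ onto the first $j$ blocks. Unit vectors are affinely independent, so a prefix of length $j-1$ has at most $1+d_j$ possible next symbols in the support. By the arithmetic–geometric mean inequality, the support has at most
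$$\prod_j(1+d_j)\le(|\mathcal X|-1)^k$$
points. This is a contradiction, so Theorem 1 applies to $(W^k,q^k,Q_k)$. ∎

### B. Proof of Corollary 2

*Part 1.* For $\epsilon\in(0,1)$, take $\mathcal U=\mathcal Y$ and
$$p(u)=\tfrac12\big(\tilde W(u)+\tilde W(-u)\big),\qquad\tilde W_u(y)=(1-\epsilon)\mathbb 1\{y=u\}+\tilde W(y)-(1-\epsilon)p(y).$$
Then $\sum_up(u)\tilde W_u=\tilde W$ and $m(u)=(1-\epsilon)\mu(u)$, so (4) holds. For $q=W$ we have $s_1=\frac12$ and $p=\tilde W$, so $\tilde W_u>0$. For fixed $\epsilon$, positivity persists for $q$ near $W$, and $R_1,R_2$ are continuous in $q$. By compactness, it suffices to show that the intervals $(R_1,R_2)$ for $q=W$ cover some $(R_*,R_{\rm cr}^{\rm ML})$.

Let $q=W$, and write $I_\epsilon=I(X;U)$. At $\epsilon=0$, the law of $(X,U)$ is proportional to $\sqrt{W(u|x)}\sum_{x'}\sqrt{W(u|x')}$. This is the usual tilted law at $\rho=1$. Its mutual information is $R_{\rm cr}^{\rm ML}$, and $R_0-R_{\rm cr}^{\rm ML}>0$ is its divergence from $Q\times W$.

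As $\epsilon\to0$, we have $A(u)A(-u)=1+O(\epsilon)$. By (6), it follows that $\sigma=O(\epsilon)$, $\tau=O(\epsilon^2)$ and $I(X;X'|U)=O(\epsilon^2)$. Also,
$$\mathrm{Var}_{\tilde W_u}[e^{\mu/2}]\ge\epsilon\,\mathrm{Var}_{\tilde W}[e^{\mu/2}],$$
so $\kappa$ is at least a positive multiple of $\epsilon$. Therefore, for some $c>0$ and all small $\epsilon$,
$$R_1\le I_\epsilon+O\big(\epsilon^2\log(1/\epsilon)\big),\qquad R_2\ge I_\epsilon+c\epsilon .$$

Thus $I_\epsilon+\epsilon^{3/2}\in(R_1,R_2)$ for all small $\epsilon$. By Theorem 2, this open interval lies below $R_{\rm cr}^{\rm ML}$. The function $I_\epsilon+\epsilon^{3/2}$ is continuous and tends to $R_{\rm cr}^{\rm ML}$, so its values cover an interval $(R_*,R_{\rm cr}^{\rm ML})$.

*Part 2.* Let $c_1=\sum_yW_0g\lambda$ and $c_2=\sum_yW_0\lambda^2$. Taylor expansion gives
$$s_1\sim\frac{\theta c_1}{c_2},\qquad v\sim\frac{\theta^2c_1^2}{c_2},\qquad\log\frac1z\sim\frac v2,\qquad\kappa\sim\frac v8,\qquad R_0\sim\frac v4 .$$
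Since $I(X;U)=0$, we get $R_2/R_0=\kappa/(\log(1/z)+\kappa)\to1/5$. Moreover, $\sigma=\frac12\log(1/z)$ and $\mathrm{Cov}(X,X')=\frac{1-z}{1+z}$ both have order $v$. Hence $R_1=O(v^2\log(1/v))=o(R_0)$. ∎

### C. Proof of Corollary 3

The function $I_\rho(Q,s,a)$ is concave in $a$ and invariant under exchanging $a(1)$ and $a(-1)$. We may therefore take $a=0$. By symmetry, $E_r^{\rm cc}(Q,R)=E_r(Q,R)$ and $I_{\rm LM}(Q)=I_{\rm GMI}(Q)$. For $R>R_{\rm cr}(Q)$ we have $\rho<1$. Under the law in Theorem 1,
$$\mathbb E[X|Y=y]=\tanh\frac{\ell(y)-\rho s\lambda(y)}2,\qquad\mathbb E[\bar X|Y=y]=\tanh\frac{s\lambda(y)}2 .$$

Put $D(y)=\lambda(y)\,\mathbb E[X-\bar X|Y=y]$. By (7), $\mathbb E[D(Y)]=0$. The sign of $D(y)$ is that of $|\ell(y)|-(1+\rho)s|\lambda(y)|$. If $(1+\rho)s\le1$, then $D\ge0$, with strict inequality wherever $|\ell|>\Lambda$. This contradicts $\mathbb E[D(Y)]=0$. Hence $(1+\rho)s>1$, and $D(y)<0$ whenever $0<|\ell(y)|<\Lambda$.

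The function $\zeta(t)=\tanh(st/2)/t$, extended continuously to $t=0$, is strictly decreasing on $[0,\infty)$. Therefore
$$\mathbb E[X\bar X]-\mathbb E[\bar X'\bar X]=\mathbb E\big[\zeta(|\lambda(Y)|)D(Y)\big]=\mathbb E\big[\big(\zeta(|\lambda(Y)|)-\zeta(\Lambda)\big)D(Y)\big]<0 .$$
So $\Gamma$ is not PSD, and Theorem 1 gives the first claim.

The decoder depends on $q$ only through $\lambda$, so we may take $q(x,y)=\sqrt{W(y|1)W(y|{-1})}\,e^{x\lambda(y)/2}$. This metric tends to $W$ as $\Lambda\uparrow\max|\ell|$. Corollary 2 and Theorem 2 give the second claim. ∎
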